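\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\begin{center}
{\bf A SHORT PROOF OF THE DANG--MORDUKHOVICH--NGUYEN\\
OPTIMALITY CONDITIONS FOR IMPLICIT SWEEPING PROCESSES}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\sc Abstract.} Dang, Mordukhovich, and Nguyen used discrete approximations and coderivatives to obtain necessary optimality conditions for a polyhedral implicit sweeping process. Their theorem assumes that the contact point is interior up to some time and afterwards has a fixed set of linearly independent active constraints. We prove the theorem in a few lines by writing down the multipliers. These multipliers are degenerate: they serve every feasible process with this contact structure at whose endpoint the terminal cost has a subgradient. An example shows that they can be the only ones, up to a positive factor, so no proof of the theorem can avoid them. As a complement, we prove a different maximum principle, in normal form, for a fixed polyhedron, a locally Lipschitz terminal cost, and dynamic data that are continuously differentiable in the state. It needs neither linear independence nor a prescribed contact structure.\\[1ex]
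{\bf Key words.} Implicit sweeping process, optimal control, maximum principle, degenerate multipliers.\\[1ex]
{\bf AMS Subject Classifications.} 49K21, 49J52, 34A60.\par}

\section{Introduction and Problem Formulation}\label{sec:intro}

In Moreau's sweeping process \cite{Moreau}, a point is driven by the normal cone to a moving set that contains it. In the implicit variant, the set constrains a combination of the position and the velocity. Adly and Haddad \cite{AH} related such systems to quasistatic variational inequalities, and Jourani and Vilches \cite{JV} reduced them to ordinary differential equations. Optimality conditions for the explicit polyhedral process with controlled perturbations were obtained by Colombo, Mordukhovich, and Nguyen \cite{CMN}. Dang, Mordukhovich, and Nguyen \cite{DMN} recently carried that approach over to the implicit case.

The problem $(P)$ studied in \cite{DMN} is to minimize
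\[
J[x,u]:=\varphi(x(T))+\int_0^T\ell\big(t,x(t),u(t),\dot x(t)\big)\,dt
\]
over measurable controls $u:[0,T]\to U\subset\R^d$ and arcs $x\in W^{1,2}([0,T];\R^n)$ such that
\begin{equation}\label{dyn}
\dot x(t)\in f\big(t,x(t),u(t)\big)-N\big(A\dot x(t)+h(t,x(t));C(t)\big)\quad\text{a.e.},\qquad x(0)=x_0\in C(0).
\end{equation}
Here $N$ is the normal cone of convex analysis, which is empty at points outside the set, and
\[
C(t):=\big\{w\in\R^n\;\big|\;\la x_*^j,w\ra\le c_j(t),\ j=1,\ldots,s\big\}.
\]
The main result of that paper, \cite[Theorem~6.3]{DMN}, gives necessary conditions for relaxed local minimizers. It assumes that the contact point $A\dot x+h(t,x)$ passes once from the interior to the boundary, where it keeps a fixed set of linearly independent active constraints. The argument given there, the only one we know of, goes through convergence of discrete minimizers, a coderivative formula, discrete Euler--Lagrange conditions, and a limiting procedure in seven steps.

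Our main goal is to prove this theorem directly. If $x_*^k$ is a normal that is active at the final time, then the cost multiplier $0$, the constant adjoint arc $-x_*^k$, and a single Dirac measure at $T$ satisfy all the dual conditions. The proof is this short because the stated conditions are degenerate, and optimality is never used. This is a feature of the theorem itself: Example~\ref{ex:unique} satisfies all the hypotheses of \cite{DMN} and admits only positive multiples of our multipliers.

The device of an endpoint atom is not new. It is the familiar source of degeneracy in problems with state constraints; see Arutyunov and Aseev \cite{AA} and Vinter \cite{Vinter}. For sweeping processes, degenerate multipliers with a Dirac measure at $T$ are pointed out by Hoang and Mordukhovich after \cite[Theorem~4.3]{HM}. What we add is that the hypotheses of \cite[Theorem~6.3]{DMN} always make this device available, and that it may be the only possibility.

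Since one also wants conditions that do distinguish between feasible processes, we then prove a different maximum principle, with cost multiplier $1$. It concerns a fixed polyhedron, a locally Lipschitz terminal cost, and mappings $f,h$ that are continuously differentiable in $x$. This complement is not used in the proof of the main theorem, and we claim no priority for it. It is in essence Clarke's nonsmooth maximum principle \cite{Clarke} for a differential equation of the type found in \cite{JV}. We prove it by smoothing, as in Warga \cite{Warga}, combined with Ekeland's method \cite{Ekeland}; see also \cite{Vinter}. A maximum principle for polyhedral implicit sweeping processes based on the metric projection was announced by Jourani \cite{Jourani}, and related work of Alsharief and Jourani is described in \cite[Section~1]{DMN}.

The paper proceeds as follows. Section~\ref{sec:assump} fixes the assumptions. Section~\ref{sec:main} states and proves the main theorem, and Section~\ref{sec:normal} contains the maximum principle in normal form. Examples and concluding remarks occupy Sections~\ref{sec:examples} and~\ref{sec:concl}.

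\section{Standing Assumptions and Basic Notions}\label{sec:assump}

For $w\in C(t)$, put $I(w):=\{j\mid\la x_*^j,w\ra=c_j(t)\}$, the time being clear from the context. The Farkas lemma gives
\begin{equation}\label{cone}
N(w;C(t))=\Big\{\sum_{j\in I(w)}\eta^jx_*^j\;\Big|\;\eta^j\ge0\Big\}.
\end{equation}
The \emph{linear independence constraint qualification} (LICQ) at $w$ means that the vectors $x_*^j$, $j\in I(w)$, are linearly independent. We keep four of the six standing assumptions of \cite{DMN}. The other two concern positive linear independence and are not needed.
\begin{itemize}
\item[(A1)] $U$ is nonempty and compact.
\item[(A2)] $f$ is continuous, is Lipschitz in $x$ on bounded sets uniformly in $(t,u)$, and $\|f(t,x,u)\|\le\beta(1+\|x\|)$ for some $\beta>0$.
\item[(A3)] $A$ is symmetric, and there is $\alpha>0$ with $\la Av,v\ra\ge\alpha\|v\|^2$ for all $v$.
\item[(A4)] $h$ is Lipschitz in $t$, is Lipschitz in $x$ on bounded sets, and $\|h(t,x)\|\le c(1+\|x\|)$ for some $c>0$.
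\end{itemize}

\begin{definition}[{\cite[Definition~2.1]{DMN}}]
A pair $(x,u)$ as in \eqref{dyn} is a \emph{feasible process}. A feasible process $(\bar x,\bar u)$ is a \emph{relaxed local minimizer} if, for some $\varepsilon>0$, we have $\varphi(\bar x(T))\le\varphi(x(T))$ for every solution $(x,u)$ of \eqref{dyn} with control values in $\operatorname{co}U$ and
\begin{equation}\label{near}
\int_0^T\big(\|\dot x(t)-\dot{\bar x}(t)\|^2+\|u(t)-\bar u(t)\|^2\big)\,dt<\varepsilon.
\end{equation}
\end{definition}

The running cost enters neither this notion nor \cite[Theorem~6.3]{DMN}. Given a feasible process $(\bar x,\bar u)$, we fix an everywhere defined representative of its contact point and write
\[
\bar w(t):=A\dot{\bar x}(t)+h(t,\bar x(t)),\qquad E_0:=\{t\in[0,T]\mid I(\bar w(t))\ne\emptyset\}.
\]

The symbol $\partial\varphi$ denotes the limiting subdifferential. If $\varphi$ is Lipschitz with constant $L$ on an open set, then on that set $\partial\varphi$ has closed graph and nonempty values contained in the ball of radius $L$; see \cite{RW}.

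Two requirements are implicit in \cite[Theorem~6.3]{DMN}. The derivatives that occur in the statement must exist, and we assume this throughout. Also, $\partial\varphi(\bar x(T))$ must be nonempty, since otherwise the transversality inclusion cannot hold. The argument of \cite{DMN} works with a locally Lipschitz $\varphi$ (see Theorem~5.1 there), for which this is automatic.

\section{Continuous-Time Necessary Optimality Conditions}\label{sec:main}

The next theorem has all the conclusions of \cite[Theorem~6.3]{DMN}. Its hypotheses are weaker: local minimality and bounded variation of $\bar u$ are dropped, and the $c_j$ may depend on time.

The expression for $\psi$ in (ii) is reproduced from \cite{DMN}. It is a scalar as written when $d=1$. In the examples of \cite{DMN}, where $d=2$ and $f=u$, it is evaluated as $\la u,q(t)\ra$. Our proof covers every interpretation that is linear in $q(t)$, including
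\begin{equation}\label{readings}
\la f(t,\bar x(t),u),q(t)\ra,\qquad
\la\nabla_uf(t,\bar x(t),\bar u(t))u,q(t)\ra,\qquad
\la\nabla_uf(t,\bar x(t),u)u,q(t)\ra.
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)--(A4)}. Let $(\bar x,\bar u)$ be a feasible process, for instance a relaxed local minimizer, with $\partial\varphi(\bar x(T))\ne\emptyset$. Suppose that LICQ holds along $\bar w$ and that, for some $\bar t\in(0,T)$,
\begin{equation}\label{switch}
\begin{gathered}
\bar w(t)\in\operatorname{int}C(t)\ \text{ on }[0,\bar t),\qquad
\bar w(t)\in\operatorname{bd}C(t)\ \text{ on }[\bar t,T],\\
I(\bar w(t))\ \text{ is constant on }[\bar t,T].
\end{gathered}
\end{equation}
Then there are $\mu\ge0$, $p\in W^{1,2}([0,T];\R^n)$, a measure $\gamma=(\gamma^1,\ldots,\gamma^s)\in C^*([0,T];\R^s)$, and functions $\eta^1,\ldots,\eta^s\in L^2([0,T];\R_+)$ with the following properties.
\begin{enumerate}
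\item[\rm(i)] {\bf Primal-dual dynamics.} For a.e.\ $t\in[0,T]$,
\begin{gather}
\dot{\bar x}(t)=f(t,\bar x(t),\bar u(t))-\sum_{j=1}^s\eta^j(t)x_*^j,\qquad \eta^j(t)=0\ \text{ if }j\notin I(\bar w(t)),\label{primal}\\
\dot p(t)=-\nabla_xf(t,\bar x(t),\bar u(t))^*q(t)-\nabla_xh(t,\bar x(t))^*A^*q(t),\label{adjoint}
\end{gather}
where
\begin{equation}\label{q}
q(t):=p(t)-\int_{(t,T]}\sum_{j=1}^sx_*^j\,d\gamma^j(\tau)\quad\text{for }t\in[0,T],\qquad q(T)=p(T).
\end{equation}
\item[\rm(ii)] {\bf Maximum principle.} With $\psi(t,u):=\la\nabla_uf(t,\bar x(t),u),q(t)\ra$,
\[
\psi(t,\bar u(t))=\max_{u\in U}\psi(t,u)\quad\text{for a.e. }t\in[0,T].
\]
\item[\rm(iii)] {\bf Dynamic complementarity.} For a.e.\ $t\in[0,T]$ and all $j$,
\[
\la x_*^j,\bar w(t)\ra<c_j(t)\ \Longrightarrow\ \eta^j(t)=0\ \text{ and }\ \la x_*^j,q(t)\ra=0.
\]
\item[\rm(iv)] {\bf Terminal conditions.} There are numbers $\eta^j(T)\ge0$, $j\in I(\bar w(T))$, with
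\[
-p(T)-\sum_{j\in I(\bar w(T))}\eta^j(T)x_*^j\in\mu\,\partial\varphi(\bar x(T)),\qquad
\sum_{j\in I(\bar w(T))}\eta^j(T)x_*^j\in N(\bar w(T);C(T)).
\]
\item[\rm(v)] {\bf Measure nonatomicity.} Each $t\in[0,T)$ such that $\la x_*^j,\bar w(t)\ra<c_j(t)$ for all $j$ has a neighborhood $V_t$ with $\gamma(V_t)=0$.
\item[\rm(vi)] {\bf Nontriviality.} We have $(\mu,p,\gamma)\ne(0,0,0)$ and $\operatorname{supp}\gamma\subset E_0$. If $\la x_*^j,\bar w(t)\ra<c_j(t)$ for all $t\in[0,T]$ and all $j$, then one may take $\mu=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $I:=I(\bar w(T))$. This set is nonempty because $\bar w(T)$ is a boundary point.

\medskip\noindent
{\bf Step 1: Primal multipliers.} The function $r(t):=f(t,\bar x(t),\bar u(t))-\dot{\bar x}(t)$ belongs to $L^2$, and $r(t)\in N(\bar w(t);C(t))$ a.e. Hence $r=0$ a.e.\ on $[0,\bar t)$. For a.e.\ $t\in[\bar t,T)$, formula \eqref{cone} gives $r(t)=\sum_{j\in I}\eta^j(t)x_*^j$ with $\eta^j(t)\ge0$. By LICQ these coefficients are fixed linear functions of $r(t)$, so they belong to $L^2$. Setting all remaining values $\eta^j(t)$, $t<T$, equal to zero yields \eqref{primal}.

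\medskip\noindent
{\bf Step 2: Dual multipliers.} Pick $k\in I$, let $\delta_T$ be the unit mass at $T$, and define
\begin{equation}\label{mult}
\mu:=0,\qquad p(t):\equiv-x_*^k,\qquad\gamma^k:=-\delta_T,\qquad\eta^k(T):=1,
\end{equation}
with $\gamma^j:=0$ and $\eta^j(T):=0$ for $j\ne k$. Then \eqref{q} gives $q(T)=p(T)$ and
\[
q(t)=-x_*^k+x_*^k=0\quad\text{for all }t<T.
\]
Thus both sides of \eqref{adjoint} vanish for $t<T$, and so does $\psi(t,\cdot)$. Together with Step~1, this proves (i)--(iii). The inclusions in (iv) read $0\in0\cdot\partial\varphi(\bar x(T))$ and $x_*^k\in N(\bar w(T);C(T))$, and both are true. In (v) take $V_t:=[0,T)$. Finally, $\gamma\ne0$ and $\operatorname{supp}\gamma=\{T\}\subset E_0$. The last implication in (vi) holds because its premise fails at $t=T$, $j=k$.
\end{proof}

\begin{remark}
The choice \eqref{mult} uses only what the statement in \cite{DMN} allows. The measure there has no sign restriction, condition (v) concerns only $t<T$, and the terminal multipliers are chosen separately from the functions $\eta^j$, as they are in \cite[Example~7.3]{DMN}. Example~\ref{ex:unique} shows that the theorem becomes false if one requires $\gamma\ge0$, or $\gamma(\{T\})=0$, or $\mu+\|q\|_{L^2}>0$. The last implication in (vi) is vacuous in \cite{DMN} as well, since \eqref{switch} is assumed there. Example~\ref{ex:interior} shows that it is false if read as a separate assertion without \eqref{switch}.
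\end{remark}

\section{A Maximum Principle in Normal Form}\label{sec:normal}

The proof of the main theorem is complete, and we turn to conditions that make use of optimality. In this section $C(t)\equiv C$ is fixed, as it is in \cite[Section~6]{DMN}.

\subsection{The reaction mapping}

We first pass to a differential equation, following the idea of \cite{JV}. Let $\Pi$ be the projection onto $C$ for the inner product $\la A^{-1}\cdot,\cdot\ra$, and put $R(z):=A^{-1}(z-\Pi(z))$. Then $R$ is the Euclidean gradient of half the squared distance to $C$ in that metric. The variational inequality for $\Pi$ says that
\[
r=R(z)\iff r\in N(z-Ar;C).
\]
Taking $r=f-\dot x$, we see that the inclusion in \eqref{dyn} is equivalent to $\dot x=V(t,x,u)$, where
\[
V(t,x,u):=f(t,x,u)-R(Z(t,x,u)),\qquad Z(t,x,u):=Af(t,x,u)+h(t,x).
\]
Monotonicity of the normal cone gives
\begin{equation}\label{mono}
\la R(z')-R(z),\Pi(z')-\Pi(z)\ra\ge0.
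\end{equation}
Since $\Pi(z)=z-AR(z)$, it follows that $R$ is Lipschitz with constant $1/\alpha$.

Let $R_m$ be the convolution of $R$ with a smooth probability density supported in the ball of radius $1/m$ about the origin. Then $\|R_m-R\|_\infty\le1/(\alpha m)$ and $\|\nabla R_m\|\le1/\alpha$. The matrix $\nabla R_m(z)$ is a Hessian and is therefore symmetric.

\begin{lemma}\label{lem}
Let $\bar z,p\in\R^n$, put $I:=I(\Pi(\bar z))$, and write $R(\bar z)=\sum_{j\in I}\eta^jx_*^j$ with $\eta^j\ge0$. Let $\Xi$ be the closed convex set of all $\xi\in\operatorname{span}\{x_*^j\mid j\in I\}$ such that
\[
\la\xi,p-A\xi\ra\ge0\qquad\text{and}\qquad\la x_*^j,p-A\xi\ra=0\ \text{ whenever }\eta^j>0.
\]
If $z_m\to\bar z$, then $\nabla R_m(z_m)p\in\Xi$ for all large $m$.
\end{lemma}

\begin{proof}
We claim that, for all $z$ in an open neighborhood $O$ of $\bar z$,
\begin{equation}\label{faces}
\{j\in I\mid\eta^j>0\}\subset I(\Pi(z))\subset I.
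\end{equation}
The second inclusion follows from the continuity of $\Pi$. For the first, note that $C$ has finitely many normal cones, all closed. For $z$ near $\bar z$, the vector $R(z)$ therefore lies in none of those that miss $R(\bar z)$. Hence $R(\bar z)\in N(\Pi(z);C)$, and so
\[
0\le\la R(\bar z),\Pi(z)-\Pi(\bar z)\ra=\sum_{j\in I}\eta^j\big(\la x_*^j,\Pi(z)\ra-c_j\big).
\]
Every term of the sum is nonpositive, so every term vanishes. This proves \eqref{faces}.

If $\sigma>0$ and $z,z+\sigma p\in O$, then $\xi:=(R(z+\sigma p)-R(z))/\sigma$ satisfies $p-A\xi=(\Pi(z+\sigma p)-\Pi(z))/\sigma$. Thus $\xi\in\Xi$ by \eqref{cone}, \eqref{mono}, and \eqref{faces}. For large $m$ and small $\sigma$, the quotient $(R_m(z_m+\sigma p)-R_m(z_m))/\sigma$ is an average of such vectors, so it also lies in $\Xi$. It remains to let $\sigma\downarrow0$.
\end{proof}

\subsection{Optimality conditions}

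We use Ekeland's principle \cite{Ekeland} in the following form. Let $g$ be continuous and bounded below on a complete metric space with metric $D$, and let $g(a)\le\inf g+\varepsilon^2$ with $\varepsilon>0$. Then some point $b$ with $D(a,b)\le\varepsilon$ minimizes $g+\varepsilon D(\cdot,b)$. We also recall from \cite{Ekeland} that the measurable $U$-valued controls, identified when equal a.e., form a complete metric space under $D(u,u'):=\operatorname{meas}\{t\mid u(t)\ne u'(t)\}$.

\begin{theorem}\label{thm:normal}
Assume {\rm(A1)--(A4)}, let $C(t)\equiv C$, and let $\nabla_xf$ and $\nabla_xh$ be continuous. Let $(\bar x,\bar u)$ be a relaxed local minimizer, and let $\varphi$ be Lipschitz around $\bar x(T)$. Fix any coefficients $\eta^j(t)\ge0$ satisfying \eqref{primal} a.e.; they exist by \eqref{cone}. Then there are a Lipschitz arc $p$ and a function $\xi\in L^\infty([0,T];\R^n)$ such that, with $q:=p-A\xi$, the following conditions hold.
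\begin{enumerate}
\item[\rm(a)] {\bf Adjoint system.} We have $-p(T)\in\partial\varphi(\bar x(T))$ and, for a.e.\ $t$,
\[
\dot p(t)=-\nabla_xf(t,\bar x(t),\bar u(t))^*q(t)+\nabla_xh(t,\bar x(t))^*\xi(t).
\]
\item[\rm(b)] {\bf Maximum principle.} For a.e.\ $t$,
\[
\la p(t),\dot{\bar x}(t)\ra=\max_{v\in U}\la p(t),V(t,\bar x(t),v)\ra.
\]
\item[\rm(c)] {\bf Complementarity.} For a.e.\ $t$,
\[
\xi(t)\in\operatorname{span}\{x_*^j\mid j\in I(\bar w(t))\},\qquad
\la\xi(t),q(t)\ra\ge0,\qquad
\eta^j(t)>0\Longrightarrow\la x_*^j,q(t)\ra=0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Step 1: Smooth problems.} Put $V_m:=f-R_m\circ Z$. The fields $V$ and $V_m$ are continuous, have a common linear growth bound, and have common Lipschitz constants in $x$ on bounded sets. By Gronwall's lemma, their trajectories $x^u$ and $x_m^u$ starting at $x_0$ exist on $[0,T]$, stay in one ball, and satisfy
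\begin{equation}\label{gron}
\|x_m^u-x^u\|_\infty\le K/m,\qquad
\|x^u-x^{u'}\|_\infty+\|x_m^u-x_m^{u'}\|_\infty\le KD(u,u'),
\end{equation}
with $K$ independent of $m,u,u'$. For $x=x^u$, the integrand in \eqref{near} is uniformly bounded where $u\ne\bar u$ and is $O(D(u,\bar u)^2)$ elsewhere. Hence $\bar u$ minimizes $\varphi(x^u(T))$ on $\mathcal U:=\{u\mid D(u,\bar u)\le\delta\}$ for some $\delta>0$. Decreasing $\delta$ and changing $\varphi$ away from $\bar x(T)$, we may assume that $\varphi$ is Lipschitz on $\R^n$ with constant $L$.

The envelope $\varphi_m(x):=\min_y\{\varphi(y)+\frac m2\|x-y\|^2\}$ is continuous, and $0\le\varphi-\varphi_m\le L^2/(2m)$. So the continuous functionals $J_m(u):=\varphi_m(x_m^u(T))$ converge to $\varphi(x^u(T))$ uniformly on $\mathcal U$. Consequently $J_m(\bar u)\le\inf_{\mathcal U}J_m+\varepsilon_m^2$ with $0<\varepsilon_m\to0$. Ekeland's principle gives $u_m\in\mathcal U$ such that
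\begin{equation}\label{ek}
D(u_m,\bar u)\le\varepsilon_m,\qquad J_m(u_m)\le J_m(u)+\varepsilon_mD(u,u_m)\quad\text{for all }u\in\mathcal U.
\end{equation}
By \eqref{gron}, the arcs $x_m:=x_m^{u_m}$ converge uniformly to $\bar x$.

Let $y_m$ attain the minimum defining $\varphi_m(x_m(T))$. Fermat's rule gives $\theta_m:=m(x_m(T)-y_m)\in\partial\varphi(y_m)$, so $\|\theta_m\|\le L$ and $y_m\to\bar x(T)$. Using $y_m$ as a competitor in the envelope, we also get
\begin{equation}\label{upper}
\varphi_m(x_m(T)+b)\le\varphi_m(x_m(T))+\la\theta_m,b\ra+\tfrac m2\|b\|^2\quad\text{for all }b\in\R^n.
\end{equation}
Define $p_m$ by $\dot p_m=-\nabla_xV_m(t,x_m,u_m)^*p_m$ and $p_m(T)=-\theta_m$. In terms of the symmetric matrix $M_m(t):=\nabla R_m(Z(t,x_m(t),u_m(t)))$, this equation reads
\begin{equation}\label{pm}
\dot p_m=-\nabla_xf(t,x_m,u_m)^*(p_m-AM_mp_m)+\nabla_xh(t,x_m)^*M_mp_m.
\end{equation}

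\medskip\noindent
{\bf Step 2: Needle variations.} Fix $m$ with $\varepsilon_m<\delta$. Take any $\tau\in(0,T)$ at which $x_m$ is differentiable and satisfies its differential equation, and any $v\in U$. Let $u$ equal $v$ on $[\tau,\tau+\sigma]$ and $u_m$ elsewhere, so that $u\in\mathcal U$ for small $\sigma>0$. The difference $\omega:=x_m^u-x_m$ satisfies $\|\omega\|_\infty\le K\sigma$ and
\[
\omega(\tau+\sigma)=\sigma\big(V_m(\tau,x_m(\tau),v)-\dot x_m(\tau)\big)+o(\sigma).
\]
Since $\nabla_xV_m$ is uniformly continuous on compact sets, we have
\[
\frac d{dt}\la p_m,\omega\ra=\big\la p_m,V_m(t,x_m+\omega,u_m)-V_m(t,x_m,u_m)-\nabla_xV_m(t,x_m,u_m)\omega\big\ra=o(\sigma)
\]
uniformly for a.e.\ $t\in[\tau+\sigma,T]$. On the other hand, \eqref{ek} and \eqref{upper} give $\la p_m(T),\omega(T)\ra\le\varepsilon_m\sigma+O(\sigma^2)$. Integrating over $[\tau+\sigma,T]$, dividing by $\sigma$, and letting $\sigma\downarrow0$, we obtain
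\begin{equation}\label{amax}
\big\la p_m(\tau),V_m(\tau,x_m(\tau),v)-V_m(\tau,x_m(\tau),u_m(\tau))\big\ra\le\varepsilon_m
\end{equation}
for a.e.\ $\tau$ and all $v\in U$.

\medskip\noindent
{\bf Step 3: Passage to the limit.} By \eqref{pm} and Gronwall's lemma, $p_m$ and $\dot p_m$ are uniformly bounded. Pass to a subsequence along which $\sum\varepsilon_m<\infty$ and $p_m$ converges uniformly to a Lipschitz arc $p$. Along a further subsequence, the uniformly bounded functions $M_mp$ converge weakly in $L^2$ to some $\xi\in L^\infty$, and then so do the functions $M_mp_m$.

By \eqref{ek} and the Borel--Cantelli lemma, for a.e.\ $t$ we have $u_m(t)=\bar u(t)$ for all large $m$. Thus \eqref{amax} yields (b). The derivatives of $f$ and $h$ in \eqref{pm} converge boundedly a.e., hence strongly in $L^2$, so the integrated form of \eqref{pm} yields the equation in (a). The inclusion in (a) follows from $\theta_m\in\partial\varphi(y_m)$ and the closed graph of $\partial\varphi$.

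Finally, let $\Xi(t)$ be the set in Lemma~\ref{lem} associated with $\bar z=Z(t,\bar x(t),\bar u(t))$, the vector $p(t)$, and the coefficients $\eta^j(t)$. For a.e.\ $t$ we have $\Pi(\bar z)=\bar w(t)$, and the lemma gives $M_m(t)p(t)\in\Xi(t)$ for all large $m$. By Mazur's lemma, suitable convex combinations of the tails of the sequence $M_mp$ converge to $\xi$ a.e. Since $\Xi(t)$ is closed and convex, $\xi(t)\in\Xi(t)$ a.e., which is (c).
\end{proof}

\begin{remark}
The inequality in (c) gives $\alpha\|\xi(t)\|\le\|p(t)\|$, so $\|\dot p\|$ is bounded by a constant multiple of $\|p\|$. If $0\notin\partial\varphi(\bar x(T))$, then $p$ therefore vanishes nowhere on $[0,T]$. The equation in (a) differs from \eqref{adjoint} but has the same form as the discrete adjoint equation in \cite[Theorem~5.2]{DMN}. Note also that (c) makes $q$ orthogonal to the normals carrying a positive reaction, whereas Theorem~\ref{thm:main}(iii) makes its arc $q$ orthogonal to the inactive normals.
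\end{remark}

\section{Examples}\label{sec:examples}

The first example shows that the multipliers \eqref{mult} cannot be avoided in Theorem~\ref{thm:main}, even for a global minimizer and smooth data.

\begin{example}\label{ex:unique}
Let $n=2$, $d=s=1$, $T=2$, $x_0=0$, $h=0$, and $\ell=0$. Let $A$ be the identity, and take
\[
U=[0,1],\qquad f(t,x,u)=(e^u+t-2,\,x_1),\qquad x_*^1=(1,0),\qquad c_1=0,\qquad\varphi(x)=x_2.
\]
Then $C=\{w\mid w_1\le0\}$, and \eqref{dyn} becomes
\[
\dot x_1=\min\{e^u+t-2,0\},\qquad\dot x_2=x_1.
\]
The cost equals $\int_0^2(2-t)\min\{e^{u(t)}+t-2,0\}\,dt$. Hence a control is optimal exactly when it vanishes a.e.\ on $[0,1)$. Choose $\bar u=0$ on $[0,1)$ and $\bar u=1/2$ on $[1,2]$. This control has bounded variation, and it gives a relaxed local minimizer because $U$ is convex. LICQ holds at every point of $C$. Since $\bar w_1(t)=\min\{t-1,0\}$, condition \eqref{switch} holds with $\bar t=1$. All the hypotheses of \cite[Theorem~6.3]{DMN} are thus satisfied.

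Let $(\mu,p,\gamma)$ satisfy (i)--(vi), and put $\zeta:=\eta^1(2)\ge0$. Conditions (i) and (iv) give
\[
\dot p_1=-q_2,\qquad\dot p_2=0,\qquad q_2=p_2,\qquad p(2)=(-\zeta,-\mu).
\]
Hence $q_2\equiv-\mu$ and $\dot p_1\equiv\mu$. Since $\operatorname{supp}\gamma\subset[1,2]$, the difference $q_1-p_1$ is constant on $[0,1)$, while $q_1=0$ a.e.\ there by (iii). Therefore $\mu=0$ and $p\equiv-\zeta x_*^1$.

Now $\psi(t,u)=e^uq_1(t)$. For a.e.\ $t\in[1,2]$ this function is maximized over $[0,1]$ at $u=1/2$, which forces $q_1(t)=0$. The same holds for each expression in \eqref{readings}, since each is $q_1(t)$ times a strictly increasing function of $u\in[0,1]$. Thus $q=0$ a.e.\ on $[0,2]$.

By \eqref{q} and right continuity, $\gamma((t,2])=-\zeta$ for all $t\in[0,2)$. As $\gamma$ has no atom at $0$, this means that $\gamma=-\zeta\delta_2$. Nontriviality gives $\zeta>0$. So $(\mu,p,\gamma,\eta^1(2))$ is a positive multiple of \eqref{mult}.

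In contrast, Theorem~\ref{thm:normal} gives $\xi_2=0$ and then $p(t)=(t-2,-1)$. Its maximum condition says that $u=0$ a.e.\ on $[0,1)$, which describes exactly the optimal controls.
\end{example}

The second example shows that conditions (i)--(vi) do not extend to processes that never meet the boundary.

\begin{example}\label{ex:interior}
Keep the data of Example~\ref{ex:unique}, but let $T=1/2$. The control $\bar u=0$ is optimal, and $\bar w_1(t)=t-1<0$ on $[0,T]$. If (i)--(vi) held, then $E_0=\emptyset$ would give $\gamma=0$ and $q=p$. Conditions (i) and (iv) would give $p(t)=\mu(t-T,-1)$, and (iii) would force $\mu=0$. Hence $(\mu,p,\gamma)=(0,0,0)$, contrary to (vi). Theorem~\ref{thm:normal} holds here with $\xi=0$ and $p(t)=(t-T,-1)$.
\end{example}

\section{Concluding Remarks}\label{sec:concl}

Under its hypotheses, \cite[Theorem~6.3]{DMN} follows from the normal cone formula \eqref{cone} and the explicit choice \eqref{mult}. By Example~\ref{ex:unique}, the resulting degeneracy cannot be removed just by strengthening the nontriviality condition, so other conditions have to change. Theorem~\ref{thm:normal} makes such a change for a fixed polyhedron, a locally Lipschitz terminal cost, and data that are continuously differentiable in the state. We have not treated endpoint constraints, for which a normal form cannot be expected without further assumptions.

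\begin{thebibliography}{99}
\small
\bibitem{AH} S. Adly and T. Haddad, An implicit sweeping process approach to quasistatic evolution variational inequalities, {\em SIAM J. Math. Anal.} {\bf 50} (2018), 761--778.

\bibitem{AA} A. V. Arutyunov and S. M. Aseev, Investigation of the degeneracy phenomenon of the maximum principle for optimal control problems with state constraints, {\em SIAM J. Control Optim.} {\bf 35} (1997), 930--952.

\bibitem{Clarke} F. H. Clarke, The maximum principle under minimal hypotheses, {\em SIAM J. Control Optim.} {\bf 14} (1976), 1078--1091.

\bibitem{CMN} G. Colombo, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed sweeping process by constrained discontinuous controls, {\em SIAM J. Control Optim.} {\bf 58} (2020), 2678--2709.

\bibitem{DMN} Y. Dang, B. S. Mordukhovich and D. Nguyen, Optimization of a perturbed implicit sweeping process by constrained discontinuous controls, arXiv:2610.21384 (2026).

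\bibitem{Ekeland} I. Ekeland, On the variational principle, {\em J. Math. Anal. Appl.} {\bf 47} (1974), 324--353.

\bibitem{HM} N. D. Hoang and B. S. Mordukhovich, Extended Euler--Lagrange and Hamiltonian conditions in optimal control of sweeping processes with controlled moving sets, {\em J. Optim. Theory Appl.} {\bf 180} (2019), 256--289; numbering as in arXiv:1804.10635.

\bibitem{Jourani} A. Jourani, Optimal control of implicit sweeping processes using coderivative of the metric projection, talk abstract, CoSCDS24, Padova, 2024.

\bibitem{JV} A. Jourani and E. Vilches, A differential equation approach to implicit sweeping processes, {\em J. Differential Equations} {\bf 266} (2019), 5168--5184.

\bibitem{Moreau} J. J. Moreau, Evolution problem associated with a moving convex set in a Hilbert space, {\em J. Differential Equations} {\bf 26} (1977), 347--374.

\bibitem{RW} R. T. Rockafellar and R. J-B. Wets, {\em Variational Analysis}, Springer, Berlin, 1998.

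\bibitem{Vinter} R. B. Vinter, {\em Optimal Control}, Birkh\"auser, Boston, 2000.

\bibitem{Warga} J. Warga, Necessary conditions without differentiability assumptions in optimal control, {\em J. Differential Equations} {\bf 18} (1975), 41--62.
\end{thebibliography}
\end{document}
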